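# The cost of using ranks to estimate the tail dependence function of an elliptical distribution

Claude

*Autonomous unpublished manuscript*

Klüppelberg, Kuhn and Peng estimate the tail dependence function of a heavy-tailed elliptical distribution through Hill's estimator, which requires elliptical margins as well as an elliptical copula. Their asymptotic variance can be smaller than that of Huang's rank estimator by an arbitrarily large factor. We determine the largest gain that can be due to the margins. Assuming that the generating variable has a smooth, second-order regularly varying tail, we compute the local asymptotic information about this tail contained in the ranks. In every fixed dimension, for every non-singular correlation matrix and every tail index, it is at least a fraction $e_*\approx0.268$ of the information in the full sample. The constant is explicit and best possible. We derive convolution and local minimax lower bounds for rank estimators and show that they are attained when the second-order parameter is negative or the bias is negligible. In these cases, giving up the margins less than doubles the asymptotic standard error.

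*Keywords:* asymptotic efficiency; elliptical copula; local asymptotic normality; ranks; tail dependence function

## 1. Introduction

Let $\boldsymbol X,\boldsymbol X_1,\boldsymbol X_2,\ldots$ be independent and identically distributed vectors in $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$. The *tail dependence function* of the first two components of $\boldsymbol X$ is
$$\lambda(x,y):=\lim_{t\to0}t^{-1}\Pr(1-F_1(X_1)\le tx,\ 1-F_2(X_2)\le ty).$$
It depends only on the copula, and its empirical version (Huang 1992) depends only on the componentwise ranks of the sample. We call any function of these ranks a *rank estimator*.

We take $\boldsymbol X$ to be elliptical. Location and scale affect neither $\lambda$ nor the ranks, so we write
$$\boldsymbol X=G\boldsymbol W,\qquad \boldsymbol W=\Sigma^{1/2}\boldsymbol U,$$
where $\Sigma=(\rho_{ij})$ is a non-singular correlation matrix, $\boldsymbol U$ is uniform on the unit sphere, and the *generating variable* $G>0$ is independent of $\boldsymbol U$. If $\bar F:=\Pr(G>\cdot)$ is regularly varying with index $-\alpha<0$, then $\lambda(x,y)$ is a smooth function of $\vartheta:=(\alpha,\Sigma)$. In particular, Hult and Lindskog (2002) show that
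$$\lambda(1,1)=\int_{\theta/2}^{\pi/2}(\cos\phi)^\alpha\,d\phi\Big/\int_0^{\pi/2}(\cos\phi)^\alpha\,d\phi,\qquad\theta:=\arccos\rho_{12}.\tag{1}$$

For $d=2$, Klüppelberg *et al.* (2007) estimate $\rho_{12}$ through Kendall's tau and $\alpha$ by Hill's estimator of the $k$ largest norms. Their plug-in estimator of $\lambda=\lambda(x,y)$ has rate $\sqrt k$ and asymptotic variance $D^2$, where
$$D:=\alpha\,\partial\lambda(x,y)/\partial\alpha .$$
They find that it outperforms Huang's estimator. It is not a rank estimator, however, and it generally becomes inconsistent when the margins are transformed.

Rank estimators for elliptical copulas are given by Klüppelberg *et al.* (2008), Einmahl *et al.* (2008) and Krajina (2012). Einmahl *et al.* (2018) weight finitely many empirical values optimally in general parametric models. These papers study particular estimators or classes of estimators. Information bounds for ranks are known for Gaussian copulas; see Klaassen and Wellner (1997), Hoff *et al.* (2014) and Segers *et al.* (2014). For the tail index of a directly observed variable, local experiments and risk bounds are given by Drees (2001). We know of no earlier bound on the loss caused by ranking in the tail of an elliptical distribution.

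We prove that this loss is bounded by an absolute constant, and we find the best constant. Section 2 states this result, the lower bounds for estimators, and their attainment. Section 3 compares the bounds with the two estimators above. Section 4 contains the proofs.

## 2. Methodology and main results

For $\omega\in\mathbb R$, put $s:=\alpha(1/2+\mathrm i\omega)$ and
$$\tau_j:=|W_j|^s\{(\alpha+d)W_j(\Sigma^{-1}\boldsymbol W)_j-s-1\},\qquad e(\omega):=\min_{\boldsymbol a\in\mathbb C^d}\mathrm E\Big|1-\sum_{j=1}^da_j\tau_j\Big|^2.\tag{2}$$
Under a Pareto tail, moving the $j$th margin in the direction $x|x|^s$ has score $G^s\tau_j$. Thus $e(\omega)$ measures the part of the radial score $G^s$ that changes of the margins cannot imitate. Theorem 2 makes this precise. Define
$$M_d(z):=\mathrm E|W_1|^z=\frac{\Gamma((z+1)/2)\Gamma(d/2)}{\sqrt\pi\,\Gamma((z+d)/2)},$$
$$\zeta(\sigma):=\frac{4M_2(\sigma)M_2(\sigma+2)}{3M_2(2\sigma)},\qquad e_*:=1-\max_{0\le\sigma\le1}\zeta(\sigma).$$

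**Theorem 1.**

(i) *For all $d\ge2$, $\Sigma$, $\alpha>0$ and $\omega$, we have $e_*\le e(\omega)<1$. Moreover, $1/4<e_*<0.27$.*

(ii) *For $d=2$, $e(0)\to1-\zeta(\alpha/2)$ as $|\rho_{12}|\to1$. Hence $e_*$ cannot be increased.*

(iii) *As $\alpha\to\infty$, $1-e(\omega)=O(\alpha^{-1/2})$ uniformly in $d$, $\Sigma$ and $\omega$. If $d\ge3$, $0<\varepsilon\le1/2$ and $\rho_{ij}^2\le1-\varepsilon$ for all $i\ne j$, then $1-e(\omega)\le27/(\varepsilon d)$.*

From now on $d$ and $x,y>0$ are fixed. Let $k=k(n)\to\infty$, $k/n\to0$ and $\bar F(u_n)=k/n$. We use two conditions.

**(A)** $\bar F$ is continuous. Near infinity, $G$ has a positive $C^1$ density $f_G$ with $tf_G'(t)/f_G(t)\to-\alpha-1$.

**(B)** For some $\beta\le0$, some $\mathcal K\in\mathbb R$ and some function $A(t)\to0$ of constant sign,
$$\lim_{t\to\infty}\frac{\bar F(tv)/\bar F(t)-v^{-\alpha}}{A(t)}=v^{-\alpha}\frac{v^\beta-1}\beta\quad(v>0),\qquad\sqrt kA(u_n)\to\mathcal K.$$

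Condition (B) is the second-order condition used by Klüppelberg *et al.* (2007). Condition (A) holds in their Fréchet and Pareto examples and for multivariate $t$ distributions.

Let $b_{\rm H}(p):=(1+\ln p)1_{(0,1)}(p)$. Let $H$ be the linear span of $b_{\rm H}$ and the indicators $1_{(0,c)}$, $c>0$, and let $t(h)$ be the coefficient of $b_{\rm H}$ in $h\in H$. Reweight the law of $G$ by
$$\exp\{k^{-1/2}h(n\bar F(G)/k)\}$$
and renormalize. The resulting law of the sample is denoted by $P_{n,h}$. For large $n$, the observations under $P_{n,h}$ are elliptical with matrix $\Sigma$ and tail index $\alpha(1+t(h)/\sqrt k)$. Write $\lambda_{n,h}$ for the corresponding value of $\lambda(x,y)$.

For $h\in L^2:=L^2(0,\infty)$, let $\hat h(\omega):=\int_0^\infty h(p)p^{-1/2+\mathrm i\omega}\,dp$ be the Mellin transform, so that $\|h\|^2=(2\pi)^{-1}\int|\hat h|^2$. We say that data are *locally asymptotically normal (LAN) with information* $\mathcal J$ if, under $P_{n,0}$, their log-likelihood ratios converge to $\Delta(h)-\mathcal J(h)/2$ in finite-dimensional distributions. Here $\Delta$ is a centred Gaussian process, linear in $h\in H$, with variance $\mathcal J(h)$.

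**Theorem 2.** *Assume* (A) *and* (B). *The full sample is LAN with information $\|h\|^2$. The ranks are LAN with information*
$$\mathcal J(h)=\frac1{2\pi}\int e(\omega)|\hat h(\omega)|^2\,d\omega\ \ge\ e_*\|h\|^2.$$

The variance of a tail estimator can always be lowered by using more of the sample. A fair comparison must therefore hold fixed how the estimators respond to changes in the law of $G$. We say that $\hat\lambda_n$ has *profile* $b\in L^2$ and *limit law* $\mathcal L$ if, under $P_{n,h}$ for every $h\in H$,
$$\sqrt k(\hat\lambda_n-\lambda)-D\langle b,h\rangle\xrightarrow{d}\mathcal L .$$
For example, plugging in Hill's estimator of the Mahalanobis radii (Dominicy *et al.* 2017) gives profile $b_{\rm H}$ and variance $D^2$.

Alternatively, one can hold the threshold fixed. Let $H_0$ be the span of $b_{\rm H}$ and the $1_{(0,c)}$ with $c\ge1$. These alternatives change the index and scale of the tail above $u_n$, and perturb the law freely below $u_n$. Put
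$$V(b):=\frac1{2\pi}\int\frac{|\hat b(\omega)|^2}{e(\omega)}\,d\omega,\qquad\mathcal E:=\exp\Big\{\frac1{2\pi}\int\frac{\ln e(\omega)}{\omega^2+1/4}\,d\omega\Big\}\in[e_*,1).$$

**Theorem 3.** *Assume* (A) *and* (B).

(i) *The limit law of an estimator with profile $b$ has $\mathcal N(0,D^2\|b\|^2)$ as a convolution factor. For a rank estimator it has the factor $\mathcal N(0,D^2V(b))$.*

(ii) *Every estimator satisfies*
$$\sup_{H'\subset H_0\ \rm finite}\ \liminf_{n\to\infty}\ \max_{h\in H'}\ k\,\mathrm E_{n,h}(\hat\lambda_n-\lambda_{n,h})^2\ge D^2 .$$
*For a rank estimator, $D^2$ can be replaced by $D^2/\mathcal E$.*

The next theorem shows that the bounds for ranks are attained. The estimators, defined in (16), correct a pilot estimate by a linear combination of Huang's estimators in the various orthants.

**Theorem 4.** *Let $\vartheta\mapsto b_\vartheta\in L^2$ be continuous. There are rank estimators $\hat\lambda^{(m)}_{k,n}$, $m\ge1$, involving no unknown quantities, with the following property. Suppose that* (A) *and* (B) *hold, with $\beta<0$ or $\mathcal K=0$. If $m_n\to\infty$ slowly enough, depending on $k$ and the law of $\boldsymbol X$, then $\hat\lambda^{(m_n)}_{k,n}$ has profile $b_\vartheta$ and limit law $\mathcal N(0,D^2V(b_\vartheta))$.*

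*For a suitable choice of $b_\vartheta$, this gives $\sqrt k(\hat\lambda^{(m_n)}_{k,n}-\lambda_{n,h})\xrightarrow{d}\mathcal N(0,D^2/\mathcal E)$ under $P_{n,h}$ for all $h\in H_0$.*

**Corollary 5.** *Assume* (A) *and* (B), *with $\beta<0$ or $\mathcal K=0$. If an estimator has a profile and its limit law has variance $v<\infty$, then some rank estimator has the same profile and a centred normal limit law with variance at most $v/e_*\le4v$. No constant smaller than $1/e_*$ has this property for all $\vartheta$, even when $d=2$ and $x=y=1$.*

**Remark 1.** Numerically, $1/e_*\approx3.73$. Theorem 4 is an asymptotic existence result. It provides neither a data-driven choice of $m_n$ nor a finite-sample guarantee.

## 3. Comparisons

In this section $d=2$ and $x=y=1$, and the assumptions of Theorem 4 hold.

We begin with Huang's estimator. By Theorem 4 of Klüppelberg *et al.* (2007), its asymptotic variance is $\sigma^2_{\rm Hu}=\lambda(1-\lambda)(1-\lambda/2)$. As $\alpha\to0$, (1) gives $\lambda\to1-\theta/\pi$ and $D=O(\alpha)$. As $\rho_{12}\to1$, it gives $1-\lambda\asymp\theta$ and $D=O(\theta)$. In both cases $\sigma_{\rm Hu}^2/D^2\to\infty$, whereas ranks achieve $D^2/\mathcal E<4D^2$. All but a bounded factor of the advantage of the elliptical estimator is therefore available from the copula alone.

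Next, consider the fixed-threshold efficiency $\mathcal E$. It is always below one, so there is always a loss, and it tends to one as $\alpha\to\infty$. If $|\rho_{12}|\to1$ and then $\alpha\to0$, (9) and (10) below give $e(\omega)\to1/3$ for every $\omega$, and hence $\mathcal E\to1/3$. So $\inf\mathcal E\in[e_*,1/3]$. We do not determine this infimum; the sharpness of $e_*$ refers to Theorems 1 and 2 and Corollary 5.

Finally, let $k^{\rm opt}_{\rm El}$ be the optimal sample fraction in Corollary 6 of Klüppelberg *et al.* (2007), under the conditions stated there. With $k=4k^{\rm opt}_{\rm El}$, Theorem 4 gives a rank estimator with asymptotic mean squared error $D^2/(4\mathcal Ek^{\rm opt}_{\rm El})<D^2/k^{\rm opt}_{\rm El}$. This is below their optimal value. It relies on bias reduction, which would also improve Hill's estimator, so Corollary 5 is the more informative comparison.

## 4. Proofs

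**Proof of Theorem 1.** Put $\sigma:=\alpha/2=\operatorname{Re}s$, and note that $\bar s=\alpha-s$. For an integer $l\ge0$, write $q=2l+1$. Let $(z)_l$ denote the rising factorial and $\circ$ the entrywise product, and put
$$\mathbf P_l:=\Sigma^{\circ(q-1)},\qquad\mathbf S_l:=\Sigma^{-1}\circ\Sigma^{\circ q}.$$
All entries of $\mathbf P_0$ equal one.

*Step 1: a series for the Gram matrix.* Since $\mathrm E((\Sigma^{-1}\boldsymbol W)_j\mid W_j)=W_j$ and $(s+1)M_d(s)=(s+d)M_d(s+2)$, we have $\mathrm E\tau_j=\bar sM_d(s+2)\neq0$. Hence $e<1$. Define $\mathcal G$ by $\boldsymbol a^*\mathcal G\boldsymbol a=\mathrm E|\sum a_j\tau_j|^2$. Step 2 shows that $\mathcal G$ is positive definite, so
$$1-e=|s|^2|M_d(s+2)|^2\,\mathbf 1^{\rm T}\mathcal G^{-1}\mathbf 1.\tag{3}$$

Let $\boldsymbol N=\varrho\boldsymbol W\sim\mathcal N(0,\Sigma)$, where $\varrho^2\sim\chi^2_d$ is independent of $\boldsymbol W$, and put $\mathrm E':=\mathrm E/\mathrm E\varrho^\alpha$. The Hermite coefficients of $|x|^s$ are
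$$\mathrm E|N_1|^s\mathrm{He}_{2l}(N_1)=(-2)^l(-s/2)_l\,\mathrm E|N_1|^s,$$
and $(x|x|^s)'=(s+1)|x|^s$. Mehler's formula therefore gives
$$\mathrm E'|N_i|^s|N_j|^{\bar s}=\sum_lC_l\rho_{ij}^{q-1},\qquad\mathrm E'N_i|N_i|^sN_j|N_j|^{\bar s}=|s+1|^2\sum_l\frac{C_l}q\rho_{ij}^q,$$
where
$$C_l:=\frac{\Gamma(d/2)|\Gamma((s+1)/2)|^2}{\pi\Gamma(d/2+\sigma)}\,\frac{|(-s/2)_l|^2}{(1/2)_l\,l!}\ge0.$$
Taking $i=j$ and using $|s+1|^2=|s|^2+\alpha+1$, we obtain
$$\begin{gathered}\sum_l C_l=M_d(\alpha),\qquad|s+1|^2\sum_l\frac{C_l}q=(\alpha+1)M_d(\alpha),\\ |s+1|^2\sum_l C_l\frac{q-1}q=|s|^2M_d(\alpha).\end{gathered}\tag{4}$$

Define
$$Y(\boldsymbol x):=\sum_j a_j(\Sigma^{-1}\boldsymbol x)_jx_j|x_j|^s,\qquad Y_0(\boldsymbol x):=(s+1)\sum_j a_j|x_j|^s,\qquad Z:=Y-Y_0.$$
Then $\sum a_j\tau_j=(\alpha+d)Y(\boldsymbol W)-Y_0(\boldsymbol W)$. Homogeneity and $\mathrm E\varrho^{z+2}=(z+d)\mathrm E\varrho^z$ give
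$$(\alpha+d+2)\,\boldsymbol a^*\mathcal G\boldsymbol a=(\alpha+d)\mathrm E'|Z|^2-4\operatorname{Re}\mathrm E'Z\bar Y_0-2\mathrm E'|Y_0|^2,$$
with the functions on the right evaluated at $\boldsymbol N$. Gaussian integration by parts, which is valid since $\sigma>0$, yields
$$\mathrm E'|Z|^2=|s+1|^2\Big\{M_d(\alpha)|\boldsymbol a|^2+\sum_l\frac{C_l}q\boldsymbol a^*\mathbf S_l\boldsymbol a\Big\},$$
$$2\operatorname{Re}\mathrm E'Z\bar Y_0=2\operatorname{Re}(s^2+s)M_d(\alpha)|\boldsymbol a|^2=\{(\alpha+1)(\alpha+2)-2|s+1|^2\}M_d(\alpha)|\boldsymbol a|^2.$$
Also $\mathrm E'|Y_0|^2=|s+1|^2\sum_l C_l\boldsymbol a^*\mathbf P_l\boldsymbol a$. By (4),
$$\begin{gathered}\mathcal G=\frac{|s+1|^2}{\alpha+d+2}\sum_{l\ge0}C_l\mathbf B_l,\\ \mathbf B_l:=\Big(\alpha+d+4-\frac{2(\alpha+2)}q\Big)\mathbf I-2\mathbf P_l+\frac{\alpha+d}q\mathbf S_l.\end{gathered}\tag{5}$$

*Step 2: a matrix inequality.* Let $\delta:=0$ if $d=2$ and $\delta:=\min(\alpha,3/4)$ if $d\ge3$. We claim that
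$$\mathbf B_l\succeq\frac{q-1}q\,(\alpha+3+2\delta/3)\,\mathbf I.\tag{6}$$
We use two lower bounds for $\mathbf S_l$. Fiedler's (1961) inequality $\Sigma^{-1}\circ\Sigma\succeq\mathbf I$ and Schur's product theorem give $\mathbf S_l\succeq\mathbf I$.

For the second bound, take unit vectors $v_1,\dots,v_d\in\mathbb R^d$ with Gram matrix $\Sigma$, and let $v_1',\dots,v_d'$ be the dual basis. Consider tensors with slots $0,1,\dots,q$. Let $K_c(v)$ have the identity matrix in slots $0$ and $c$, and the vector $v$ in every other slot. Put
$$E_j:=v_j'\otimes v_j^{\otimes q},\qquad\tilde E_j:=\sum_{c=1}^qK_c(v_j)-(q-1)v_j^{\otimes(q+1)}.$$
The inner product of $K_c(v_j)$ with $K_c(v_i)$ is $d\rho_{ij}^{q-1}$. Its inner product with each of $E_i$, $v_i^{\otimes(q+1)}$ and $K_{c'}(v_i)$, $c'\ne c$, is $\rho_{ij}^{q-1}$. Consequently
$$(\langle E_i,E_j\rangle)=\mathbf S_l,\qquad(\langle E_i,\tilde E_j\rangle)=q\mathbf P_l-(q-1)\mathbf I,$$
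$$Q_{ij}:=\langle\tilde E_i,\tilde E_j\rangle=\rho_{ij}^{q-1}\{qd-(q-1)-(q-1)^2(1-\rho_{ij}^2)\}.$$
The Gram matrix of the tensors $E_j-\tilde E_j/d$ is positive semidefinite, which means that
$$\mathbf S_l\succeq\frac2d\{q\mathbf P_l-(q-1)\mathbf I\}-\frac{\mathbf Q}{d^2}.\tag{7}$$

In (5), write $(\alpha+d)\mathbf S_l=(\alpha-\delta)\mathbf S_l+(d+\delta)\mathbf S_l$. Apply $\mathbf S_l\succeq\mathbf I$ to the first term and (7) to the second. This bounds $\mathbf B_l$ from below by a matrix whose diagonal is constant and free of $\Sigma$. Its off-diagonal entries are
$$\rho_{ij}^{q-1}\Big\{-\xi+\frac{(d+\delta)(q-1)^2}{qd^2}(1-\rho_{ij}^2)\Big\},\qquad\xi:=2-\Big(1+\frac\delta d\Big)\Big(1+\frac{q-1}{qd}\Big).$$
For $0\le R\le1$ we have $2lR^l(1-R)\le-2R^l\ln R^l<3/4$. So these entries lie between $-\xi\rho_{ij}^{q-1}$ and $3(d+\delta)/(4d^2)$. The latter number is at most $\xi$, because
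$$(1+\delta/d)(1+7/(4d))\le\max(15/8,\,95/48)<2.$$
Every off-diagonal entry thus has modulus at most $\xi$.

By Gershgorin's theorem, the least eigenvalue is at least the diagonal entry minus $(d-1)\xi$. This is the row sum obtained by setting all $\rho_{ij}=1$, namely
$$\alpha+4-d-\frac{2(\alpha+2)}q+\frac{\alpha-\delta}q+\frac{d+\delta}q\Big(q-\frac{q-1}d\Big)=\frac{q-1}q\Big\{\alpha+3+\delta\Big(1-\frac1d\Big)\Big\}.$$
This proves (6). By (4) and (5), $\mathcal G$ is positive definite. Hence $e$ and the minimizer in (2) are continuous in $(\omega,\vartheta)$. Since $|M_d(s+2)|\le M_d(\sigma+2)$, (3) gives
$$1-e\le\frac{\Phi_d}{\alpha+3+2\delta/3},\qquad\Phi_d:=\frac{d(\alpha+d+2)M_d(\sigma+2)^2}{M_d(\alpha)}.\tag{8}$$

*Step 3: the case $d\ge3$, and part* (iii). With $z=d/2+1$, the number $\Phi_d$ equals a function of $\alpha$ times
$$\frac{\Gamma(z)\Gamma(z+\sigma)}{\Gamma(z+\sigma/2)^2}\cdot\frac{\alpha+d+2}{\alpha+d}.$$
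Both factors decrease in $d$, the first by concavity of the digamma function. Since $M_3(z)=1/(z+1)$, for $d\ge3$ we get
$$\Phi_d\le\Phi_3=\frac{12(\alpha+1)(\alpha+5)}{(\alpha+6)^2}<12.$$
If $\alpha\le3/4$, then $3+5\alpha/3\ge2.4(\alpha+1)$ and $(\alpha+6)^2\ge7.2(\alpha+5)$, so (8) gives $1/(1-e)\ge1.44$. If $\alpha\ge3/4$, then
$$(\alpha+3.5)(\alpha+6)^2-1.37\cdot12(\alpha+1)(\alpha+5)=(\alpha+5.06)(\alpha-3)^2+0.72(\alpha-3)+0.42>0.$$
Hence $1/(1-e)>1.37$ whenever $d\ge3$.

The first claim of (iii) follows from (8) and $\Phi_d\le\Phi_2=O(\sqrt\alpha)$. For the second, repeat Step 2 with $\delta=0$. Then $\xi\ge2/3$, and for $l\ge1$ the off-diagonal entries have modulus at most $(1-\varepsilon)\xi$. Gershgorin's bound improves by $(d-1)\xi\varepsilon\ge4\varepsilon d/9$. The denominator in (8) may therefore be replaced by $4\varepsilon d/9$, and $\Phi_d<12$ finishes the proof of (iii).

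*Step 4: the case $d=2$.* Put $R:=\rho_{12}^2$. The vector $\mathbf 1$ is an eigenvector of $\mathbf B_l$ with eigenvalue
$$\alpha+4-2R^l+\frac{\alpha+2}q(R+\dots+R^l-1).$$
This vanishes for $l=0$. For $l\ge1$, write it as $(\alpha+4)\eta_l(q-1)/q$. Replacing $R+\dots+R^l$ by $lR^l$ gives a lower bound that is affine in $R^l$ and exact at $R=0$ and $R=1$. Hence
$$\eta_l\ge\min\Big\{1+\frac1{l(\alpha+4)},\,\eta\Big\},\qquad\lim_{R\to1}\eta_l=\eta:=\frac{3(\alpha+2)}{2(\alpha+4)}.\tag{9}$$
The $\eta_l$ are uniformly bounded. Substitution in (3)–(5) gives
$$\frac1{1-e}=\sum_{l\ge1}\pi_l\kappa_l\eta_l,\qquad\sum_{l\ge1}\pi_l\kappa_l=\frac{M_2(\alpha)}{2|M_2(s+2)|^2}\ge\Theta(\sigma):=\frac{M_2(2\sigma)}{2M_2(\sigma+2)^2},\tag{10}$$
where
$$\pi_l:=\frac{|\Gamma(2+s/2)|^2\,|(1-s/2)_{l-1}|^2}{\Gamma(1+\sigma)(l+1)!\,(l-1)!},\qquad\kappa_l:=\frac{(l+1)!}{(2l+1)(1/2)_l}.$$
Gauss's evaluation of ${}_2F_1(1-s/2,1-\bar s/2;3;1)$ shows that $\sum\pi_l=1$. The $\kappa_l$ increase, with $\kappa_1=4/3$ and $\kappa_2=8/5$.

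Since $\eta\,\Theta(\sigma)=1/\zeta(\sigma)$, (9) and (10) prove (ii). If $\alpha\le2$, then $\eta\le1$, and they also give $1-e\le\zeta(\sigma)\le1-e_*$.

Now let $\alpha>2$, so that all $\eta_l\ge1$. We show that $1/(1-e)>1.37$. If $\pi_1\le0.85$, then (10) gives
$$1/(1-e)\ge0.85\cdot\tfrac43+0.15\cdot\tfrac85>1.37.$$
This covers $\alpha\ge8$, where $\pi_2/\pi_1=|1-s/2|^2/3\ge1/3$. If $2.4\le\alpha<8$, then $\eta_1\ge33/32$, so $\kappa_l\eta_l\ge11/8$ for every $l$.

The remaining case is $1<\sigma<1.2$ with $\pi_1>0.85$. The function $L:=\ln M_2$ is convex, and $L'(4)-L'(2)=1/12$. Hence $(\ln\Theta)'\ge-1/6$ on $[1,1.2]$. Also $\Theta(1)=9\pi^2/64$, and $\eta_1-1\ge(\sigma-1)/6.4$ by (9). Therefore
$$\frac1{1-e}\ge\Theta(\sigma)+\pi_1\kappa_1(\eta_1-1)\ge1.387-0.232(\sigma-1)+0.177(\sigma-1)>1.37.$$

*Step 5: the constant.* We have
$$\zeta(1/2)=\tfrac25\{\Gamma(3/4)/\Gamma(5/4)\}^2=0.7311\ldots>1/1.37.$$
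Thus $e_*<0.27$, and $e>e_*$ in all the cases where $1/(1-e)>1.37$.

Finally, $(\ln\zeta)'(1/2)=\pi-2\ln2-26/15\in(0,0.022)$. The formula $L''(z)=\int_0^\infty u\exp(-zu)(1+\exp u)^{-1}du$ shows that $L''$ decreases and that $L''(\sigma)\le4L''(2\sigma)$. Hence $(\ln\zeta)''\le L''(2)=\pi^2/12-3/4<0.073$. Taylor's formula at $1/2$ gives $\zeta\le0.7312\exp(0.011+0.073/8)<3/4$ on $[0,1]$. So $e_*>1/4$. □

**Proof of Theorem 2.** Write $\boldsymbol x=r\boldsymbol w$ with $r^2=\boldsymbol x^{\rm T}\Sigma^{-1}\boldsymbol x$, and put $p=r^{-\alpha}$. In the coordinates $(p,\boldsymbol w)$, let $\nu$ be the product of Lebesgue measure and the law of $\boldsymbol W$. We identify $L^2$ with the radial functions in $L^2(\nu)$. On $\mathbb R^d$, the measure $\nu$ has a density $f\propto r^{-\alpha-d}$. Each margin has density $f_1(u)=\alpha c_\alpha|u|^{-\alpha-1}$, where $c_\alpha:=M_d(\alpha)/2$.

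*Step 1: scores of the margins.* Let $\mathcal D$ consist of the $\psi=(\psi_1,\dots,\psi_d)$ such that each $\psi_j$ is locally absolutely continuous on $\mathbb R\setminus\{0\}$, with $\psi_j(u)/u$ and $\psi_j'(u)$ in $L^2(f_1)$. In logarithmic coordinates this is a product of copies of the Sobolev space $H^1(\mathbb R)$. So the $\psi$ with components in $C_c^\infty(\mathbb R\setminus\{0\})$ are dense. Define
$$T\psi:=-\frac1f\sum_j\partial_j\{f\psi_j(x_j)\}=\sum_j\Big\{(\alpha+d)w_j(\Sigma^{-1}\boldsymbol w)_j\frac{\psi_j(x_j)}{x_j}-\psi_j'(x_j)\Big\}.$$
This is a bounded operator from $\mathcal D$ to $L^2(\nu)$.

If $\psi_j(u)=u\,\xi_j(|u|^{-\alpha})$, then the Mellin transform of $T\psi$ in $p$ is $\sum_j\hat\xi_j\tau_j$. If all $\psi_j$ are even, then $T\psi$ is odd. Let $a_j(\omega)$ be the minimizers in (2), and for $h\in L^2$ define $h^*\in L^2(\nu)$ by
$$\widehat{h^*}=\hat h\,\Big(1-\sum_ja_j\tau_j\Big).\tag{11}$$
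The function $h^*$ is even, so Plancherel's theorem and the normal equations give $h^*\perp T\mathcal D$. Taking $\hat\xi_j=\hat ha_j1_{[-C,C]}$ and letting $C\to\infty$ shows that $h-h^*\in\overline{T\mathcal D}$. Thus $h^*$ is the projection of $h$ on $(T\mathcal D)^\perp$, and $\|h^*\|^2=\mathcal J(h)$.

*Step 2: the orthogonal complement.* For a non-empty set $J\subset\{1,\dots,d\}$ and $\boldsymbol z\in(\mathbb R\setminus\{0\})^J$, put
$$y_j:=\operatorname{sign}(z_j)(c_\alpha/|z_j|)^{1/\alpha},\qquad I_j:=\{x_j/y_j\ge1\},\qquad O_{\boldsymbol z}:=\bigcap_{j\in J}I_j.$$
Then $\nu(I_j)=|z_j|$, and $\Lambda_{\boldsymbol z}:=\nu(O_{\boldsymbol z})$ is continuously differentiable in $(\boldsymbol z,\vartheta)$. Let $\mathcal S$ be the linear span of the functions
$$\chi_{\boldsymbol z}:=1_{O_{\boldsymbol z}}-\sum_{j\in J}\frac{\partial\Lambda_{\boldsymbol z}}{\partial|z_j|}1_{I_j}.$$
Euler's identity gives $\int\chi_{\boldsymbol z}\,d\nu=0$. We claim that
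$$\overline{\mathcal S}=(T\mathcal D)^\perp.\tag{12}$$

Integrating the divergence, first for smooth $\psi$ and then by density, we find
$$\int_{O_{\boldsymbol z}}T\psi\,d\nu=\sum_{j\in J}\operatorname{sign}(y_j)\psi_j(y_j)f_1(y_j)\frac{\partial\Lambda_{\boldsymbol z}}{\partial|z_j|}.$$
Applying this also to the singletons $\{j\}$ shows that $\chi_{\boldsymbol z}\perp T\psi$.

Conversely, let $g\perp\mathcal S$, and let $g_j\in L^2(f_1)$ be the conditional mean of $g$ given $x_j$ under $\nu$. Put
$$\psi_j(u):=u\int_1^\infty g_j(uv)v^{-\alpha-1}\,dv.$$
Minkowski's inequality gives $\|\psi_j/u\|\le2\|g_j\|/\alpha$, and $\psi_j'=(\alpha+1)\psi_j/u-g_j$. So $\psi\in\mathcal D$. By construction, $g-T\psi$ has integral zero over every $I_j$. Being orthogonal to $\chi_{\boldsymbol z}$, it then has integral zero over every $O_{\boldsymbol z}$. Hence $g=T\psi$, which proves (12).

*Step 3: linearization of Huang's estimators.* This step follows Huang (1992); see also Einmahl *et al.* (2012). Let $\nu_n$ be $n/k$ times the law of $\boldsymbol X/u_n$, and put
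$$\hat\nu_n:=\frac1k\sum_{i=1}^n\delta_{\boldsymbol X_i/u_n},\qquad\Delta_n(\varphi):=\sqrt k\int\varphi\,d(\hat\nu_n-\nu_n).$$
Let $k\hat\Lambda_{\boldsymbol z}$ count the observations that, for every $j\in J$, are among the $\lfloor k|z_j|\rfloor$ most extreme in coordinate $j$, in the direction $\operatorname{sign}(z_j)$. This is a function of the ranks.

For $\gamma>0$ put $\ell_\gamma(p):=(p^\gamma-1)/\gamma$, and put $\ell_0:=\ln p$ and $\gamma_0:=-\beta/\alpha$. The convergence in (B) is uniform for $v$ bounded away from zero (de Haan and Ferreira 2006, Theorem B.2.18). Conditioning on $\boldsymbol w$ therefore gives, locally uniformly in $\boldsymbol z$,
$$\sqrt k(\nu_n-\nu)(O_{\boldsymbol z})\to-\frac{\mathcal K}\alpha\int_{O_{\boldsymbol z}}\{1+(1+\gamma_0)\ell_{\gamma_0}\}\,d\nu.$$
The sets $O_{\boldsymbol z}$ form a Vapnik–Chervonenkis class and locally lie in a set of bounded $\nu_n$-measure. Hence $\boldsymbol z\mapsto\Delta_n(1_{O_{\boldsymbol z}})$ is locally asymptotically equicontinuous (van der Vaart and Wellner 1996, Theorem 2.11.22).

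Now $\hat\Lambda_{\boldsymbol z}=\hat\nu_n(O_{\hat{\boldsymbol z}})$, where $\hat{\boldsymbol z}$ corresponds to the marginal order statistics. The case $J=\{j\}$ gives $\sqrt k(|\hat z_j|-|z_j|)=-\sqrt k(\hat\nu_n-\nu)(I_j)+o_p(1)$. A Taylor expansion of $\Lambda$ then yields
$$\sqrt k(\hat\Lambda_{\boldsymbol z}-\Lambda_{\boldsymbol z})=\Delta_n(\chi_{\boldsymbol z})-\frac{\mathcal K(1+\gamma_0)}\alpha\langle\chi_{\boldsymbol z},\ell_{\gamma_0}\rangle+o_p(1).\tag{13}$$
The integral $\langle\chi_{\boldsymbol z},\ell_\gamma\rangle$ exists because $\chi_{\boldsymbol z}$ is bounded and vanishes for large $p$.

*Step 4: likelihood ratios of the full sample.* Let $h\in H$ and $\psi_j\in C_c^\infty(\mathbb R\setminus\{0\})$. For large $n$, the map $\Psi_n(\boldsymbol x):=(x_j-k^{-1/2}\psi_j(x_j))_j$ is an increasing diffeomorphism in each coordinate. It is the identity near the origin. Apply $u_n\Psi_n^{-1}(\cdot/u_n)$ to a sample from $P_{n,h}$, and let $L_n$ be the density of the resulting law with respect to $P_{n,0}$.

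Put $p_n:=(n/k)\bar F(u_nr)$, and let $f_n$ be the density of $\nu_n$ away from the origin. Up to normalization, each observation contributes to $L_n$ the factor $\exp\{k^{-1/2}g_n(\boldsymbol X_i/u_n)\}$, where
$$g_n:=h(p_n\circ\Psi_n)+\sqrt k\ln\frac{(f_n\circ\Psi_n)\det\Psi_n'}{f_n}.$$
The second term is read as zero near the origin.

By (A), $f_n\to f$ and $p_n\to p$ locally uniformly, and $\nabla\ln f_n=(1+o(1))\nabla\ln f$ uniformly away from the origin. So the second term of $g_n$ tends to $T\psi$ uniformly, and the first tends to $h$ almost everywhere. Moreover, $|g_n|\le C(1+|\ln p_n|)1\{p_n\le C\}$, and the image of $\nu_n$ under $p_n$ is Lebesgue measure on $(0,n/k)$. This bound gives convergence of the moments of $g_n$ and justifies the expansion
$$\begin{aligned}\ln L_n&=k^{-1/2}\sum_ig_n(\boldsymbol X_i/u_n)-n\ln\Big\{1+\frac kn\int(\exp(k^{-1/2}g_n)-1)\,d\nu_n\Big\}\\&=\Delta_n(g_n)-\tfrac12\|h+T\psi\|^2+o(1).\end{aligned}$$
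Let $\mathbb W$ be the isonormal Gaussian process on $L^2(\nu)$. By Lyapunov's theorem, jointly for finitely many $h$, $\psi$ and $\varphi\in\mathcal S$,
$$\ln L_n\xrightarrow{d}\mathbb W(h+T\psi)-\tfrac12\|h+T\psi\|^2,\qquad\Delta_n(\varphi)\xrightarrow{d}\mathbb W(\varphi).\tag{14}$$
Taking $\psi=0$ proves the first assertion.

*Step 5: likelihood ratios of the ranks.* We adapt the conditioning argument of Bickel and Ritov (1997) and Hoff *et al.* (2014). Since $\Psi_n$ preserves ranks, the likelihood ratio of the ranks is $L_n^{\rm R}=\mathrm E(L_n\mid\text{ranks})$ for every $\psi$.

Let $\varphi\in\mathcal S$ and $C>0$. By (13), there is a function $Y_n\in[0,C]$ of the ranks that differs by $o_p(1)$ from $\min\{C,\exp(\Delta_n(\varphi)-\|h^*\|^2/2)\}$. Then
$$\mathrm E|L_n^{\rm R}-L_n|\le2\mathrm E|L_n-Y_n|.$$
The $L_n$ are uniformly integrable, because they and their limit have mean one. So the right-hand side converges to the corresponding expectation for the limits in (14).

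By Step 1 and (12), both $h+T\psi$ and $\varphi$ can be taken arbitrarily close to $h^*$. With $C$ large, the limiting expectation is then arbitrarily small. Hence $\ln L_n^{\rm R}\xrightarrow{d}\mathbb W(h^*)-\mathcal J(h)/2$, jointly for finitely many $h$. The inequality $\mathcal J(h)\ge e_*\|h\|^2$ follows from Theorem 1. □

**Proof of Theorem 3.** We use Theorems 3.11.2 and 3.11.5 of van der Vaart and Wellner (1996), in the following form. In a LAN family, suppose that $\sqrt k(\kappa_n(h)-\kappa_n(0))$ converges to a linear functional of $h$ whose squared norm with respect to the information is $v<\infty$. If $\sqrt k(\hat\lambda_n-\kappa_n(h))$ has a limit law that does not depend on $h$, then this law has the convolution factor $\mathcal N(0,v)$. For every estimator of $\kappa_n(h)$, the local minimax risk, defined as in (ii), is at least $v$.

For (i), take $\kappa_n(h)=\lambda+D\langle b,h\rangle/\sqrt k$. Since $H$ is dense in $L^2$, we have $v=D^2\|b\|^2$ for the full sample and $v=D^2V(b)$ for the ranks.

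For (ii), take $\kappa_n(h)=\lambda_{n,h}$ on $H_0$, so that the functional is $Dt(h)$. The continuous extensions of $t$ from $H_0$ to $L^2$ are the functionals $\langle b,\cdot\rangle$ with $b$ in
$$\mathcal P:=\Big\{b\in L^2:\ b=0\text{ on }(1,\infty),\ \int_0^1b\,dp=0,\ \int_0^1b\ln p\,dp=1\Big\}.$$
By the Hahn–Banach theorem, $v=D^2\min_{\mathcal P}\|b\|^2$ for the full sample and $v=D^2\min_{\mathcal P}V(b)$ for the ranks. On $\mathcal P$ we have $\|b\|\ge\langle b,b_{\rm H}\rangle=1$, with equality at $b_{\rm H}$.

The second minimum follows from Szegő's classical factorization argument. By the Paley–Wiener theorem, $B(z):=\int_0^1b(p)p^{z-1}dp$ identifies $L^2(0,1)$ with the Hardy space of $\{\operatorname{Re}z>1/2\}$. The constraints defining $\mathcal P$ become $B(1)=0$ and $B'(1)=1$.

Let $\Omega$ be the outer function with $|\Omega(1/2+\mathrm i\omega)|^2=e(\omega)$ and $\Omega(1)>0$. Poisson's formula gives $\Omega(1)^2=\mathcal E$. By Theorem 1, both $\Omega$ and $1/\Omega$ are bounded, and $\Omega$ is real on the real axis because $e$ is even. So $B\mapsto B\,\Omega(1)/\Omega$ defines a bijection $b\mapsto\tilde b$ of $\mathcal P$ with $V(b)=\|\tilde b\|^2/\mathcal E$. The minimum is therefore $1/\mathcal E$, attained at
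$$\hat b(\omega)=\hat b_{\rm H}(\omega)\,\Omega(1/2+\mathrm i\omega)/\Omega(1).\tag{15}$$
□

**Proof of Theorem 4.** Combinations of Huang's estimators at several levels were used to remove bias by Fougères *et al.* (2015). We first show that the bias and the influence function of such combinations can be prescribed independently.

*Step 1: a density property.* We claim that, for every $m$, the pairs
$$\big(\varphi,\ (\langle\varphi,\ell_\gamma\rangle)_{0\le\gamma\le m}\big),\qquad\varphi\in\mathcal S,$$
are dense in $\overline{\mathcal S}\times C[0,m]$.

Since $\alpha\,\partial_\alpha\ln f=1+\ln p$, the chain rule gives $\alpha\,\partial_\alpha\Lambda_{\boldsymbol z}=\langle\chi_{\boldsymbol z},\ell_0\rangle$. Take $J=\{1,2\}$ and put $c(\gamma):=\langle\chi_{(1,1)},\ell_\gamma\rangle$. By (1), $\partial_\alpha\lambda(1,1)$ is the covariance of $1\{\phi>\theta/2\}$ and $\ln\cos\phi$ under the density proportional to $(\cos\phi)^\alpha$. It is negative, so $c(0)<0$.

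For $\gamma>0$, the measure $(1+\gamma)p^\gamma\nu$ is the measure $\nu$ of index $\alpha(1+\gamma)$. Hence $c(\gamma)$ is a positive multiple of $\lambda(1,1;\alpha(1+\gamma))-\lambda(1,1;\alpha)$, and is negative too.

Suppose that $g\in\overline{\mathcal S}$ and a finite signed measure $\mu$ on $[0,m]$ satisfy
$$\langle\varphi,g\rangle+\int\langle\varphi,\ell_\gamma\rangle\,\mu(d\gamma)=0\qquad(\varphi\in\mathcal S).$$
By scaling, $\|\chi_{(z,z)}\|=\sqrt z\|\chi_{(1,1)}\|$ and $\langle\chi_{(z,z)},\ell_\gamma\rangle=z^{1+\gamma}c(\gamma)$. Taking $z=\exp v$ shows that
$$\Xi(v):=\int\exp(\gamma v)c(\gamma)\,\mu(d\gamma)=O(\exp(-v/2)),\qquad v\to+\infty.$$
The function $\Xi$ is entire of exponential type. It is bounded on $\{\operatorname{Re}v\le0\}$ and on the positive axis. By the Phragmén–Lindelöf principle in the two remaining quadrants, it is bounded, hence constant, hence zero. Since $c$ has no zeros, $\mu=0$, and then $g=0$. The Hahn–Banach theorem proves the claim.

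*Step 2: the weights.* Let $\varphi_\vartheta$ be the function $h^*$ of (11) with $\hat h=\hat b_\vartheta/e$. Then $\varphi_\vartheta\in\overline{\mathcal S}$ and $\|\varphi_\vartheta\|^2=V(b_\vartheta)$. Since $\mathrm E(1-\sum a_j\tau_j)=e$, we also have $\langle\varphi_\vartheta,h\rangle=\langle b_\vartheta,h\rangle$ for all $h\in L^2$.

By Step 1, at each $\vartheta$ some finite combination $\varphi=\sum w_{\boldsymbol z}\chi_{\boldsymbol z}$ satisfies
$$\|\varphi-\varphi_\vartheta\|+\sup_{0\le\gamma\le m}|\langle\varphi,\ell_\gamma\rangle-(1-m\gamma)_+|<\frac1{m+1}.$$
In the coordinates $(p,\Sigma^{-1/2}\boldsymbol w)$, the measure $\nu$ does not depend on $\vartheta$. Dominated convergence and $e\ge e_*$ show that, for fixed weights, the left-hand side is continuous in $\vartheta$. It is also convex in the weights.

A locally finite partition of unity therefore gives continuous weights, locally finitely many of them non-zero, for which the inequality holds at every $\vartheta$. Divide them by $\langle\varphi,\ell_0\rangle$. Call the resulting weights $w^{(m)}_{\boldsymbol z}(\vartheta)$ and the resulting function $\varphi^{(m)}$. Then $\langle\varphi^{(m)},\ell_0\rangle=1$. As $m\to\infty$, we have $\varphi^{(m)}\to\varphi_\vartheta$ in $L^2(\nu)$, and $\langle\varphi^{(m)},\ell_\gamma\rangle\to0$ for each $\gamma>0$.

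*Step 3: the estimator.* Estimate $\rho_{ij}$ by $\hat\rho_{ij}$, the sine of $\pi/2$ times the sample Kendall's tau. The error is $O_p(n^{-1/2})=o_p(k^{-1/2})$. Let $\tilde\alpha$ solve (1), with $\lambda(1,1)$ replaced by $\hat\Lambda_{(1,1)}$ and $\rho_{12}$ by $\hat\rho_{12}$. Put $\tilde\vartheta:=(\tilde\alpha,\hat\Sigma)$, using $(1,\mathbf I)$ if this is undefined or inadmissible. By (13) and $c(0)\ne0$, we have $\tilde\alpha-\alpha=O_p(k^{-1/2})$. Define
$$\begin{gathered}\hat\alpha^{(m)}:=\tilde\alpha\exp\Big\{\sum_{\boldsymbol z}w^{(m)}_{\boldsymbol z}(\tilde\vartheta)\big(\hat\Lambda_{\boldsymbol z}-\Lambda_{\boldsymbol z}(\tilde\vartheta)\big)\Big\},\\ \hat\lambda^{(m)}_{k,n}:=\lambda(x,y;\hat\alpha^{(m)},\hat\rho_{12}).\end{gathered}\tag{16}$$
Since $\sum w^{(m)}_{\boldsymbol z}\alpha\,\partial_\alpha\Lambda_{\boldsymbol z}=1$, the error of $\tilde\alpha$ cancels to first order. For fixed $m$, (13) gives
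$$\sqrt k(\hat\lambda^{(m)}_{k,n}-\lambda)=D\Delta_n(\varphi^{(m)})-\frac{D\mathcal K(1+\gamma_0)}\alpha\langle\varphi^{(m)},\ell_{\gamma_0}\rangle+o_p(1).$$

Let $m_n\to\infty$ so slowly that the remainder is still $o_p(1)$ and
$$\max_{m,m'\le m_n}\Big|\int\varphi^{(m)}\varphi^{(m')}\,d(\nu_n-\nu)\Big|\to0.$$
The bias term tends to zero because $\gamma_0>0$ or $\mathcal K=0$. For fixed $m$, the variance of $\Delta_n(\varphi^{(m_n)}-\varphi^{(m)})$ has upper limit at most $\|\varphi_\vartheta-\varphi^{(m)}\|^2$. Hence $\sqrt k(\hat\lambda^{(m_n)}_{k,n}-\lambda)\xrightarrow{d}D\,\mathbb W(\varphi_\vartheta)$, jointly with (14). By Le Cam's third lemma, the limit under $P_{n,h}$ is $\mathcal N(D\langle b_\vartheta,h\rangle,D^2V(b_\vartheta))$.

For the last assertion, take $b_\vartheta$ from (15). Then $V(b_\vartheta)=1/\mathcal E$, and $\langle b_\vartheta,h\rangle=t(h)$ on $H_0$. It remains to check continuity in $\vartheta$. We have $|\hat b_{\rm H}|^2=(\omega^2+1/4)^{-1}$. As an element of $L^2((\omega^2+1/4)^{-1}d\omega)$, the function $\ln e$ is continuous in $\vartheta$, and hence so is its harmonic conjugate. Since $\operatorname{Re}\ln\Omega$ is uniformly bounded, $\Omega/\Omega(1)$ is continuous in the same space. □

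**Proof of Corollary 5.** Let $b$ be the profile. Theorems 1 and 3 give $v\ge D^2\|b\|^2\ge e_*D^2V(b)$. The first assertion follows from Theorem 4 with $b_\vartheta\equiv b$.

For sharpness, let $\hat\alpha_c$ be Hill's estimator of the $\lfloor ck\rfloor$ largest radii $(\boldsymbol X_i^{\rm T}\hat\Sigma^{-1}\boldsymbol X_i)^{1/2}$. These radii equal $G_i(1+O_p(n^{-1/2}))$ uniformly in $i$. With $b_c:=c^{-1}b_{\rm H}(\cdot/c)$, the usual expansion of Hill's estimator (de Haan and Ferreira 2006, Section 5.1) reads
$$\sqrt k(\hat\alpha_c/\alpha-1)=\Delta_n(b_c(p_n))+\text{constant}+o_p(1).$$
Let $\sum w_j=1$. By Le Cam's third lemma, the plug-in estimator based on $\sum w_j\hat\alpha_{c_j}$ has profile $b=\sum w_jb_{c_j}$ and variance $D^2\|b\|^2$.

Since $\hat b_{\rm H}$ has no zeros, the $b_c$ span a dense subspace of $L^2$. Scalar multiples of these profiles are therefore dense too. By continuity of $e$, the supremum of $V(b)/\|b\|^2$ over these profiles is at least $1/e(0)$. By Theorem 1(ii), this can be made arbitrarily close to $1/e_*$ with $d=2$. Since $D\ne0$ for $x=y=1$, Theorem 3(i) completes the proof. □
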